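\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{A First-Order Proof of Small-Time Local Controllability for Hovering Aerial Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wei, Burkhardt and Burdick used Sussmann's condition on good and bad Lie brackets to show that a multirotor carrying a two-link arm is Small-Time Locally Controllable (STLC) at hover, apart from one arm configuration. This paper gives a short, elementary proof for the same model under the same actuator assumptions: the rotors are spinning, and the joint torques and rotor accelerations are bilateral inputs. The linearization is shown to be controllable in four steps, which use only the positivity of the mass matrices and the layout of the rotors. The inverse function theorem then gives STLC. No Lie bracket is computed, and no arm configuration is excluded.
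\end{abstract}

\begin{keyword}
Controllability; Linearization; Aerial manipulation; Flying robots; UAVs.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A multirotor that carries a robot arm can push in only one body direction, and each motion of the arm moves its center of mass. It is therefore natural to ask whether such a vehicle can reach every state near hover, quickly and without large excursions. \cite{Wei2021a} answered this question for a planar two-link arm. Their main result (Theorem~5 there) is that the reduced equations of motion (EOM) are Small-Time Locally Controllable (STLC) at hover, unless the joint angles are $[\pi/2,0]^T$.

Their proof applies the sufficient condition of \cite{Sussmann1987}. It evaluates Lie brackets of the coupled arm and base dynamics, finds $2n+13$ independent good brackets for a vehicle with $2n$ rotors, and then neutralizes the bad ones. Another route to controllability is differential flatness, which \cite{Welde2021} and \cite{Wei2021b} established for general arms. The latter paper deduces controllability by expressing every state and input through the flat outputs and their derivatives. However, its inputs are the thrust and moments themselves, and its model has neither rotor speeds nor rotor momentum.

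We show that the theorem follows from the linearization alone. The inputs act directly on the joint rates and rotor speeds. Rotor speeds at fixed total thrust give the angular momentum. Angular momentum gives the attitude. Attitude and total thrust give the linear momentum. Joint rates give the joint angles. Each step may ignore its effect on the variables already obtained, so the Coriolis terms, the gravity moment and the entries of the mass matrix are never evaluated. We keep the actuator assumptions of \cite{Wei2021a}, namely spinning rotors and bilateral inputs, and the proof covers the excluded joint angles too.

The tools are classical. The linear test is found in \cite{LeeMarkus1967}; see \cite{Marbach2026} for a recent account. Linear controllability at hover and the rank of the rotor allocation matrix were studied for multirotors without arms by \cite{Du2015}. The chain from torque to tilt to translation is the usual multirotor cascade, which the flatness proofs of \cite{Mellinger2011} and \cite{Wei2021b} traverse backwards. Our contribution is to show that this chain, taken to first order, proves the whole theorem in the presence of the arm and the rotor dynamics.

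\textbf{Paper Outline.} Section~\ref{sec:system} describes the vehicles. Section~\ref{sec:prelim} proves the linear test, and Section~\ref{sec:dynamics} records the EOM. Section~\ref{sec:assessment} contains the proof of the main theorem, followed by a separate check that the result survives a correction of two terms in the model. Section~\ref{sec:conclusion} concludes.

\section{Systems Description}\label{sec:system}

We study the class of vehicles introduced by \cite{Wei2021a}.

\textbf{Definition:} An \textbf{Aerial Manipulator (AM)} is a system of rigid bodies made up of:
\begin{itemize}
\item A base with body frame $B=\{O^b,x_b,y_b,z_b\}$.
\item $2n$ identical rotors, $n\ge2$, thrusting along $z_b$ from distinct points $(x_j,y_j)$ of a circle centered on that axis. Their spin directions are $\sigma_j=\pm1$, with $n$ of each sign. The layout is a cross, so for $n=2$ opposite rotors spin the same way.
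\item A two-link arm with actuated joints, mounted at the center of the base and moving in the $x_b$--$z_b$ plane.
\end{itemize}

Let $\eta\in\mathbb R^2$ be the joint angles, $\Omega\in\mathbb R^{2n}$ the rotor speeds, and $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$. The base has roll, pitch and yaw angles $\Theta=[\phi,\theta,\psi]^T$. Its linear and angular velocities in $B$ are $\dot s_b$ and $\omega_b=T(\Theta)\dot\Theta$, where the Euler-rate matrix $T$ is the identity when $\phi=\theta=0$. The upward vertical, written in $B$, is
\[
\gamma=[-\sin\theta,\ \sin\phi\cos\theta,\ \cos\phi\cos\theta]^T .
\]

\section{Preliminaries}\label{sec:prelim}

Consider a smooth control-affine system
\begin{equation}\label{eq:affine}
\dot q=f(q)+G(q)u,\qquad q\in\mathbb R^N,\quad u\in\mathcal U\subset\mathbb R^m,
\end{equation}
at an equilibrium $f(q^*)+G(q^*)u^*=0$. The inputs are \emph{bilateral} if $u^*$ is interior to $\mathcal U$. For $t_f>0$ and a neighborhood $V$ of $q^*$, let $\mathcal R^V(t_f)$ be the set of states reached from $q^*$ at time $t_f$ by trajectories that stay in $V$.

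\textbf{Definition:} The system is \textbf{Small-Time Locally Accessible} (STLA) from $q^*$ if every $\mathcal R^V(t_f)$ has nonempty interior. It is \textbf{STLC} from $q^*$ if every $\mathcal R^V(t_f)$ contains a neighborhood of $q^*$.

Clearly STLC implies STLA. Let $A$ be the Jacobian of $f+Gu^*$ at $q^*$, let $G_*=G(q^*)$, and put
\[
\mathcal C=\operatorname{Im}G_*+A\operatorname{Im}G_*+A^2\operatorname{Im}G_*+\cdots .
\]
Thus $\mathcal C$ contains $\operatorname{Im}G_*$, and $A\mathcal C\subset\mathcal C$. We include the standard proof of the only general result that we need.

\begin{thm}\label{thm:test}
(Linear test, \cite{LeeMarkus1967}) If the inputs are bilateral and $\mathcal C=\mathbb R^N$, then (\ref{eq:affine}) is STLC from $q^*$.
\end{thm}

\begin{pf}
Fix $t_f$ and $V$. For continuous $w:[0,t_f]\to\mathbb R^m$ let $Lw=\int_0^{t_f}e^{A(t_f-t)}G_*w(t)\,dt$. If $\xi$ is orthogonal to the image of $L$, then $\xi^Te^{At}G_*=0$ on $[0,t_f]$. Differentiating repeatedly at $t=0$ gives $\xi\perp\mathcal C$, so $\xi=0$. Hence we can choose $w_1,\dots,w_N$ so that the $Lw_i$ form a basis.

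For small $\alpha\in\mathbb R^N$, the input $u^*+\sum_i\alpha_iw_i$ takes values in $\mathcal U$, and its trajectory from $q^*$ stays in $V$. The endpoint is a $C^1$ function of $\alpha$. At $\alpha=0$ it equals $q^*$ and has partial derivatives $Lw_i$. By the inverse function theorem, these endpoints cover a neighborhood of $q^*$. $\blacksquare$
\end{pf}

\section{System Dynamics}\label{sec:dynamics}

\subsection{Rotor Forces and Moments}

Rotor $j$ produces thrust $c_T\Omega_j^2e_3$ and moment $\Omega_j^2W_j$, where
\[
W_j=[\,c_Ty_j,\ -c_Tx_j,\ c_Q\sigma_j\,]^T,\qquad c_T,c_Q>0 .
\]
Let $W$ be the matrix with columns $W_j$. The following lemma says that the moment can be varied freely at fixed total thrust.

\begin{lem}\label{lem:W}
$W$ maps $\{z\in\mathbb R^{2n}:\sum_jz_j=0\}$ onto $\mathbb R^3$.
\end{lem}

\begin{pf}
The image contains every difference $W_i-W_j$. When $\sigma_i=\sigma_j$, this difference is the chord between the two rotors, turned by a right angle in the $x_b$--$y_b$ plane and scaled by $c_T$. Two such chords are nonparallel: for $n=2$ take the arms of the cross, and for $n\ge3$ take two sides of a triangle of rotors with equal spin. So the image contains $e_1$ and $e_2$. When $\sigma_i\ne\sigma_j$, the difference has third component $\pm2c_Q\neq0$. $\blacksquare$
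\end{pf}

\subsection{Reduced Dynamics}

Let $\mathbf p$ and $\mathbf l$ be the total linear and angular momenta in $B$, $m_t$ the total mass, and $\tau\in\mathbb R^2$ the joint torques. The state and input are
\[
q=(\mathbf p,\mathbf l,\Theta,\eta,\dot\eta,\Omega)\in\mathbb R^{2n+13},\qquad u=(\tau,\dot\Omega).
\]
The theorem of \cite{Wei2021a} concerns the following system of the form (\ref{eq:affine}), given by their equations (21) and (23)--(25):
\begin{equation}\label{eq:eom}
\begin{aligned}
\dot{\mathbf p}&=\mathbf p\times\omega_b-m_tg\gamma+c_T|\Omega|^2e_3,\\
\dot{\mathbf l}&=\mathbf p\times\dot s_b+\mathbf l\times\omega_b+\tau_g+W\operatorname{diag}(\Omega)\Omega,\\
\dot\Theta&=T(\Theta)^{-1}\omega_b,\\
\ddot\eta&=\mathcal M_\eta^{-1}\bigl(\tau-f_\eta+g_\eta\dot\Omega\bigr).
\end{aligned}
\end{equation}
The base velocities are given by the connection
\begin{equation}\label{eq:connection}
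\begin{bmatrix}\dot s_b\\ \omega_b\end{bmatrix}
=\mathcal M_s^{-1}\left(\begin{bmatrix}\mathbf p\\ \mathbf l-h(\Omega)e_3\end{bmatrix}-\mathcal M_{sl}\,\dot\eta\right).
\end{equation}
The rotor momentum in their model is $h(\Omega)=J|\Omega|^2$, where $J$ is the axial inertia of a rotor.

The mass matrices $\mathcal M_s(\eta)\in\mathbb R^{6\times6}$ and $\mathcal M_\eta(\eta)\in\mathbb R^{2\times2}$ are smooth, symmetric and positive definite for every $\eta$. About the gravity moment $\tau_g(\gamma,\eta)$ and the coupling terms $\mathcal M_{sl}(\eta)$, $f_\eta(q)$ and $g_\eta(q)$, we need to know only that they are smooth.

\section{Nonlinear Controllability Assessment}\label{sec:assessment}

\subsection{Equilibrium Condition}

The equilibria in question, (27)--(29) in \cite{Wei2021a}, are the states $q^*$ with
\begin{equation}\label{eq:hover}
\begin{gathered}
\mathbf p^*=0,\quad \mathbf l^*=h(\Omega^*)e_3,\quad \phi^*=\theta^*=0,\quad \dot\eta^*=0,\\
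c_T|\Omega^*|^2=m_tg,\quad W\operatorname{diag}(\Omega^*)\Omega^*=-\tau_g(e_3,\eta^*).
\end{gathered}
\end{equation}
The input $u^*=(f_\eta(q^*),0)$ holds such a state, and $\dot s_b=\omega_b=0$ there.

We retain the actuator assumptions of their Section~4.3: the inputs are bilateral and the rotors are spinning, $\Omega_j^*>0$. The second assumption underlies the first, because their motors supply only positive torque and a rotor is slowed by drag. With these actuators a stopped rotor cannot be slowed further, so STLC would fail. A \textbf{hover} means an equilibrium (\ref{eq:hover}) with spinning rotors and bilateral inputs.

\subsection{Small-Time Local Accessibility and Controllability}

\begin{thm}\label{thm:rank}
For every AM and every hover, $\mathcal C=\mathbb R^{2n+13}$.
\end{thm}

\begin{pf}
Write $E_{\mathbf p},E_{\mathbf l},E_\Theta,E_\eta,E_{\dot\eta},E_\Omega$ for the coordinate subspaces of the six blocks of $q$. If $v\in\mathcal C$, then $Av\in\mathcal C$, and this stays true after deleting any block of $Av$ whose subspace is already known to lie in $\mathcal C$.

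The inputs enter only the last two blocks, through the invertible matrix
\[
\begin{bmatrix}\mathcal M_\eta^{-1}&\mathcal M_\eta^{-1}g_\eta\\ 0&I\end{bmatrix}.
\]
Hence $E_{\dot\eta},E_\Omega\subset\mathcal C$, and we delete these two blocks from now on.

Let $v=(\delta\mathbf p,\delta\mathbf l,\delta\Theta,\delta\eta,\delta\dot\eta,\delta\Omega)$. Since $\mathbf p$, $\dot s_b$ and $\omega_b$ vanish at hover, the other four blocks of $Av$ are
\begin{equation}\label{eq:lin}
\begin{aligned}
(Av)_{\mathbf p}&=m_tg\,[\delta\theta,-\delta\phi,0]^T+2c_T(\Omega^*\!\cdot\delta\Omega)\,e_3,\\
(Av)_{\mathbf l}&=\mathbf l^*\times\delta\omega_b+\delta\tau_g+2W\operatorname{diag}(\Omega^*)\,\delta\Omega,\\
(Av)_\Theta&=\delta\omega_b,\\
(Av)_\eta&=\delta\dot\eta .
\end{aligned}
\end{equation}
Here $\delta\tau_g$ is linear in $(\delta\Theta,\delta\eta)$. When $\delta\mathbf p=0$ and $\delta\dot\eta=0$, the connection (\ref{eq:connection}) gives
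\[
\delta\omega_b=K\bigl(\delta\mathbf l-2J(\Omega^*\!\cdot\delta\Omega)\,e_3\bigr),
\]
where $K$ is the lower right $3\times3$ block of $\mathcal M_s(\eta^*)^{-1}$. As a principal block of a positive definite matrix, $K$ is invertible.

\emph{Step 1.} Take $v\in E_\Omega$ with $\delta\Omega_j=z_j/\Omega_j^*$ and $\sum_jz_j=0$. Then $\Omega^*\!\cdot\delta\Omega=0$ and $\delta\omega_b=0$, so the four blocks are $(0,2Wz,0,0)$. By Lemma~\ref{lem:W}, $E_{\mathbf l}\subset\mathcal C$.

\emph{Step 2.} Take $v\in E_{\mathbf l}$. The $\mathbf p$ and $\eta$ blocks vanish, and the $\Theta$ block is $K\delta\mathbf l$. So $E_\Theta\subset\mathcal C$.

\emph{Step 3.} Take $v\in E_\Theta\oplus E_\Omega$. The $\eta$ block vanishes, and the $\mathbf p$ block ranges over $\mathbb R^3$. So $E_{\mathbf p}\subset\mathcal C$.

\emph{Step 4.} Take $v\in E_{\dot\eta}$. The $\eta$ block, the only one left, is $\delta\dot\eta$. So $E_\eta\subset\mathcal C$. $\blacksquare$
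\end{pf}

\begin{thm}\label{thm:main}
Every AM is STLA and STLC from every equilibrium (\ref{eq:hover}) with spinning rotors and bilateral inputs. The joint angles $\eta^*=[\pi/2,0]^T$ are no exception.
\end{thm}

\begin{pf}
Combine Theorems~\ref{thm:test} and~\ref{thm:rank}. $\blacksquare$
\end{pf}

This recovers Theorems~4 and~5 of \cite{Wei2021a}. Their proof also reports that brackets of degree three suffice away from the excluded angles. That count is not part of either theorem, and we do not claim it. Our steps apply $A$ at most three times in succession, which corresponds to brackets of degree at most four.

\subsection{The Rotor Momentum and Gravity Terms}

The proof of the main theorem is complete, and this subsection addresses a modeling question only. Step~1 used the formula $h=J|\Omega|^2$ of \cite{Wei2021a}, whereas the physical spin momentum of the rotors is linear in their speeds. Their gravity moment also differs from the Newton--Euler expression. The conclusion holds when both terms are corrected, as we now show with the eigenvector test of \cite{Hautus1969}.

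\begin{thm}\label{thm:variant}
In (\ref{eq:eom})--(\ref{eq:hover}), let $h$ be any smooth function of $\Omega$, and let $\tau_g=-m_tg\,c(\eta)\times\gamma$, where $c(\eta)$ is the center of mass in $B$. Then the AM is STLC from every hover.
\end{thm}

\begin{pf}
Let $E_0=E_{\mathbf p}\oplus E_{\mathbf l}\oplus E_\Theta\oplus E_\Omega$. Let $A_0$ be the Jacobian at hover of the equations on $E_0$ with $\eta\equiv\eta^*$ and $\dot\Omega=0$. As before, $E_{\dot\eta},E_\Omega\subset\mathcal C$. For $v\in E_0$ we have $Av-A_0v\in E_{\dot\eta}$, so $\mathcal C\cap E_0$ is $A_0$-invariant. By Step~4 and Theorem~\ref{thm:test}, it suffices to show $E_0\subset\mathcal C$.

Suppose not. The annihilator of $\mathcal C\cap E_0$ is then nonzero and invariant under $A_0^T$, so its complexification contains an eigenvector. This is a complex-valued linear functional $y\ne0$ on $E_0$ that vanishes on $E_\Omega$ and satisfies $y(A_0v)=\lambda y(v)$ for some $\lambda\in\mathbb C$.

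With the arm locked, $\mathbf p=m_t(\dot s_b+\omega_b\times c)$. The angular momentum about the center of mass is
\[
\mathbf k=\mathbf l-c\times\mathbf p=I_c\,\omega_b+he_3,
\]
where $I_c$ is the positive definite inertia tensor about that point. Put $F=c_T|\Omega|^2$ and $\mu=W\operatorname{diag}(\Omega)\Omega-Fc\times e_3$. Then (\ref{eq:eom}) and the Jacobi identity give $\dot{\mathbf k}=\mathbf k\times\omega_b+\mu$. With $h^*=h(\Omega^*)$, the linearization is
\[
\begin{aligned}
\delta\dot{\mathbf p}&=m_tg\,\delta\Theta\times e_3+\delta F\,e_3, &\quad \delta\dot\Theta&=\delta\omega_b,\\
\delta\dot{\mathbf k}&=h^*e_3\times\delta\omega_b+\delta\mu, &\quad \delta\mathbf k&=I_c\,\delta\omega_b+\delta h\,e_3 .
\end{aligned}
\]
By Lemma~\ref{lem:W} and $\Omega_j^*>0$, the map $\delta\Omega\mapsto(\delta F,\delta\mu)$ is onto $\mathbb R^4$.

Write $y=a^T\delta\mathbf p+b^T\delta\mathbf k+d^T\delta\Theta$ with $a,b,d\in\mathbb C^3$. The variables $\delta\mathbf p$, $\delta\Theta$, $\delta\omega_b$, $\delta\Omega$ are coordinates on $E_0$. Comparing their coefficients in $y(A_0v)=\lambda y(v)$ gives
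\begin{gather}
\lambda a=0,\qquad m_tg\,e_3\times a=\lambda d,\label{eq:h1}\\
d+h^*b\times e_3=\lambda I_cb,\label{eq:h2}\\
a_3\,\delta F+b^T\delta\mu=\lambda b_3\,\delta h\quad\text{for all }\delta\Omega.\label{eq:h3}
\end{gather}
If $\lambda=0$, then (\ref{eq:h3}) gives $a_3=0$ and $b=0$. Now (\ref{eq:h2}) gives $d=0$ and (\ref{eq:h1}) gives $a=0$, contradicting $y\neq0$.

If $\lambda\ne0$, then (\ref{eq:h1}) gives $a=d=0$, so $b\ne0$. Choosing real $\delta\Omega$ with $\delta\mu=e_1,e_2,e_3$ in (\ref{eq:h3}) shows that $b$ is $\lambda b_3$ times a real vector. After rescaling $y$, we may take $b$ real. Multiplying (\ref{eq:h2}) by $b^T$ then gives $\lambda\,b^TI_cb=0$, which is impossible. $\blacksquare$
\end{pf}

\section{Conclusion}\label{sec:conclusion}

At a hover with spinning rotors and bilateral inputs, the aerial manipulator of \cite{Wei2021a} has a controllable linearization, and so it is STLC. The proof requires positive definite mass matrices and a rotor layout that produces every moment at fixed thrust. The geometry of the arm plays no part, which is why no joint angles have to be excluded. As in the original theorem, the result is local and concerns the reduced state, which omits the position of the vehicle. It gives no estimate of the control effort.

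\begin{thebibliography}{9}

\bibitem[Du et al.(2015)]{Du2015}
G.-X. Du, Q. Quan, B. Yang, and K.-Y. Cai.
Controllability analysis for multirotor helicopter rotor degradation and failure.
\emph{Journal of Guidance, Control, and Dynamics}, 38(5), 2015. arXiv:1403.5986.

\bibitem[Hautus(1969)]{Hautus1969}
M.L.J. Hautus.
Controllability and observability conditions of linear autonomous systems.
\emph{Indagationes Mathematicae}, 31:443--448, 1969.

\bibitem[Lee and Markus(1967)]{LeeMarkus1967}
E.B. Lee and L. Markus.
\emph{Foundations of Optimal Control Theory}. Wiley, 1967.

\bibitem[Marbach(2026)]{Marbach2026}
F. Marbach.
Time-iteration methods for controllability. arXiv:2602.19272, 2026.

\bibitem[Mellinger and Kumar(2011)]{Mellinger2011}
D. Mellinger and V. Kumar.
Minimum snap trajectory generation and control for quadrotors.
In \emph{IEEE International Conference on Robotics and Automation}, 2520--2525, 2011.

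\bibitem[Sussmann(1987)]{Sussmann1987}
H.J. Sussmann.
A general theorem on local controllability.
\emph{SIAM Journal on Control and Optimization}, 25(1):158--194, 1987.

\bibitem[Wei et al.(2021a)]{Wei2021a}
S.X. Wei, M.R. Burkhardt, and J. Burdick.
Nonlinear controllability assessment of aerial manipulator systems using Lagrangian reduction.
arXiv:2108.06644, 2021.

\bibitem[Wei et al.(2021b)]{Wei2021b}
S.X. Wei, P. H{\aa}rderup, and J.W. Burdick.
Differential flatness and flatness inspired control of aerial manipulators based on Lagrangian reduction.
arXiv:2111.01302, 2021.

\bibitem[Welde et al.(2021)]{Welde2021}
J. Welde, J. Paulos, and V. Kumar.
Dynamically feasible task space planning for underactuated aerial manipulators.
\emph{IEEE Robotics and Automation Letters}, 6(2), 2021.

\end{thebibliography}

\end{document}
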